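\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Af}{\bm{A}_f}
\newcommand{\Ac}{\bm{A}_c}
\newcommand{\norm}[1]{\Vert #1 \Vert}

\begin{document}
\begin{frontmatter}

\title{Optimal deterministic sketches for low-rank compression of parabolic simulation data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A matrix of simulation snapshots may be compressed in a single pass by using its restriction to a coarse grid as a {\it sketch}. Existing error bounds for this approach assume that some linear map lifts the coarse data accurately to the fine grid. In this work, the optimal lifting error is determined for ensembles of solutions of a linear parabolic equation in $d\geq2$ dimensions. It is governed by the regularity of the diffusion coefficient in {\it time}. If the coefficient is $\alpha$-H\"older in time and only bounded and measurable in space, a coarse grid with $n_c$ points has error at most $\exp(-c\,n_c^{4\alpha/(d(1+\alpha))})$. Up to the constant $c$, no fixed sketch matrix with $n_c$ columns does better in the worst case, and smoothness in space does not improve the power of $n_c$. For coefficients which are Lipschitz in time and initial data which span the lowest Fourier modes, $\mathcal{O}(k)$ grid points therefore match the rank-$k$ truncated singular value decomposition up to a factor exponentially close to one. For $0<\alpha<1$, a fixed sketch with a relative error guarantee needs at least order $k^{(1+\alpha)/(2\alpha)}$ columns, and without regularity in time it needs $\exp(ck^{2/d})$. A Gaussian sketch, by contrast, has error $\exp(-c\,n_c^{2/d})$ in all of these cases.
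\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
When a partial differential equation (PDE) is solved for many inputs, the solutions are commonly stored as the rows of a fine grid data matrix $\Af\in\R^{m\times n}$. Diffusion makes the singular values $\sigma_{f,j}$ of this matrix decay quickly, so that it may be replaced by a low-rank approximation. Matrix sketching computes such an approximation from the smaller matrix
\begin{equation}
\Ac=\Af\bm{D},\qquad \bm{D}\in\R^{n\times n_c},\quad n_c\ll n.
\end{equation}
The standard choice of $\bm{D}$ is random~\cite{halko}. Dunton and Doostan~\cite{dd}, continuing~\cite{djid}, proposed instead to let $\bm{D}$ sub-sample or locally average each snapshot on a coarse grid. Such a sketch is cheap to apply, and in their experiments it was often as accurate as a Gaussian one.

The analysis in~\cite{dd} starts from a {\it lifting operator} $\bm{M}$ and its residual $\bm{E}_I$,
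\begin{equation}
\label{eq:lift}
\Af=\Ac\bm{M}+\bm{E}_I.
\end{equation}
The single-pass singular value decomposition algorithm SPC-SVD returns a best rank-$k$ approximation $\hat{\bm{A}}_f$ of $\Ac\Ac^+\Af$. Theorem 3.2 of~\cite{dd} states that
\begin{equation}
\label{eq:ddbound}
\norm{\Af-\hat{\bm{A}}_f}_2\leq\sigma_{f,k+1}+\norm{\bm{E}_I}_2.
\end{equation}
The bounds for the interpolative decomposition (ID) in~\cite{dd,hampton} depend on the related parameter
\begin{equation}
\epsilon(\tau)=\lambda_{\max}(\Af\Af^T-\tau\Ac\Ac^T).
\end{equation}
Both quantities enter these works as properties of the data, to be assumed or measured. This leaves a basic question. {\it How small does the PDE itself force the lifting error to be, and could a different deterministic sketch make it smaller?} Taking $\bm{M}$ to be an interpolation operator does not settle the matter. Solutions with rough coefficients have little smoothness, so interpolation estimates are algebraic in $n_c$, whereas $\sigma_{f,k}$ decays like $\exp(-ck^{2/d})$.

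Available guarantees of near-optimality rely on randomness. Uniformly random column samples suffice for incoherent matrices~\cite{chiu}. For parabolic equations with coefficients varying in space and time, random initial conditions give quasi-optimal approximations of the solution operator~\cite{schleuss}, and random source terms recover the Green's function~\cite{boulle}.

Deterministic coarse measurements have been studied under other hypotheses. Local averages generate multiscale bases for rough, time-independent coefficients~\cite{owhadi}. Nodal values and local averages determine the long-time behavior of dissipative flows when they are observed at all times~\cite{foias,jones}. For the heat equation with constant coefficients, lattice samples at one time approximately recover the solution, by a form of the sampling theorem~\cite{wang}.

The question above is also related to backward uniqueness, since a solution which a coarse grid cannot see must end at high frequency. Backward uniqueness holds for coefficients which are Lipschitz in time~\cite{lions,bardos}. With some regularity in space it holds under the weaker Osgood condition~\cite{dsp,djp}. It fails for H\"older coefficients, by the examples of Miller~\cite{miller} and Mandache~\cite{mandache}, which build on an idea of Pli\'s~\cite{plis}. Uniqueness and stability theorems are therefore unavailable in most of the range considered here.

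\subsection{Contribution of this work}
Suppose that the diffusion coefficient is $\alpha$-H\"older in time, where $\alpha=0$ means that it is only measurable, and let
\begin{equation}
\label{eq:psi}
\Psi_\alpha(n)=\begin{cases} n^{\frac{4\alpha}{d(1+\alpha)}} & \text{if } 0<\alpha\leq1,\\ \log n & \text{if } \alpha=0.\end{cases}
\end{equation}
The main result is that, for $d\geq2$, {\it the best worst-case lifting error of a deterministic sketch is $\exp(-\Theta(\Psi_\alpha(n_c)))$, and every coarse grid sketch attains this rate}. The upper bound needs no regularity in space. It holds with $\norm{\bm{M}}_2$ arbitrarily close to one, and it bounds $\epsilon(\tau)$ for every $\tau>1$. The lower bound holds for every matrix $\bm{D}$, including dense ones. It follows that deterministic sketches match the Gaussian rate when $\alpha=1$ and fall short of it for every $\alpha<1$. These rates, the optimality of coarse grids, and the separation from random sketches appear to be new.

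The proofs borrow several ideas. The upper bound is an invariant cone argument of the type used for inertial manifolds~\cite{temam}, with the coefficient averaged in time at a scale tied to the frequency, as in~\cite{dsp}. For cell averages and $\alpha=1$, an estimate of this kind can also be extracted from the classical Dirichlet quotient method~\cite{bardos}. The lower bound starts from a Pli\'s--Miller cascade of Fourier modes; see~\cite{klp} for a recent account. Its new ingredient is a step which writes a function from a high-dimensional space onto the cascade before the cascade dies out. This function can be chosen to defeat any given sketch.

Section~\ref{sec:data} specifies the data and the sketches. The upper and lower bounds are stated in Sections~\ref{sec:upper} and~\ref{sec:lower}. In Section~\ref{sec:compare}, they are compared with the truncated SVD and with Gaussian sketches. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusions} discusses limitations. The work is theoretical, and no numerical experiments are reported.

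\section{Parabolic data and deterministic sketches}
\label{sec:data}
Let $\T^d=(\R/2\pi\mathbb{Z})^d$, and fix $\kappa>1$ and $B>0$. The data are generated by
\begin{equation}
\label{eq:pde}
\partial_tu=\nabla\cdot(a\nabla u)+b\cdot\nabla u+b_0u\quad\text{on }(0,1)\times\T^d,\qquad u(0)=f\in L^2(\T^d).
\end{equation}
The norm and inner product of $L^2(\T^d)$ are written $\norm{\cdot}$ and $(\cdot,\cdot)$.

\begin{definition}
An equation (\ref{eq:pde}) belongs to $\mathcal{P}_0$ if its coefficients are real measurable functions of $(t,x)$, the matrix $a$ is symmetric with $\kappa^{-1}I\preceq a\preceq\kappa I$, and $|b|,|b_0|\leq B$. It belongs to $\mathcal{P}_\alpha$, $0<\alpha\leq1$, if in addition $\norm{a(t)-a(s)}_{L^\infty}\leq B|t-s|^\alpha$ for all $s,t\in[0,1]$.
\end{definition}

Weak solutions are continuous for $t>0$. Let $S_fv\in\R^n$ list the values of a function $v$ on the uniform fine grid with $n=N^d$ nodes, multiplied by $(2\pi/N)^{d/2}$.

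\begin{definition}
A data matrix of class $\mathcal{P}_\alpha$ has rows $S_fu_i(1)$, $i=1,\dots,m$, where the $u_i$ solve one equation in $\mathcal{P}_\alpha$. Their initial data $f_i$ are normalized so that $\norm{\sum_iy_if_i}\leq\norm{\bm{y}}_2$ for all $\bm{y}\in\R^m$.
\end{definition}

Any finite family of initial data satisfies this normalization after multiplication by a scalar. When the coefficients do not depend on time, the definition also covers snapshots $u(t_i)$, $t_i\geq1$, of a single trajectory, by taking $f_i=u(t_i-1)$.

\begin{definition}
\label{def:coarse}
Let $n_c=N_c^d\leq n$, and let $x_1,\dots,x_{n_c}$ be the nodes of the uniform grid of spacing $h=2\pi/N_c$. A matrix $\bm{D}$ is a coarse grid sketch if its $j$th column is $\sqrt{n/n_c}$ times a probability vector supported on fine nodes within distance $h$ of $x_j$ in the maximum norm.
\end{definition}

This includes the direct injection, nearest neighbor, and global sketches of~\cite{dd}, applied in each coordinate direction. The scalar factor does not change the range of $\Ac$.

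Throughout, $c$ and $C$ denote positive constants which may change from line to line. They depend only on $d,\alpha,\kappa,B$, and on the parameters $\tau,\vartheta,\varepsilon$ where these appear. The same holds for the thresholds implied by ``large'' and ``small.'' None of them depends on $m$, $n$, $n_c$, $k$, or $\bm{D}$.

\section{Accuracy of coarse grid sketches}
\label{sec:upper}
The first result states that the coarse and fine Gramians agree multiplicatively, down to a very small additive term.

\begin{theorem}
\label{thm:upper}
Let $d\geq1$, $0\leq\alpha\leq1$, and $\tau>1$. Let $\Af$ be a data matrix of class $\mathcal{P}_\alpha$, and let $\bm{D}$ be a coarse grid sketch with $n_c\geq C$. Then, with $\xi=\exp(-c\Psi_\alpha(n_c))$,
\begin{equation}
\label{eq:gram}
\Af\Af^T\preceq\tau\Ac\Ac^T+\xi^2\bm{I},\qquad \Ac\Ac^T\preceq\tau\Af\Af^T+\xi^2\bm{I}.
\end{equation}
In particular, $\epsilon(\tau)\leq\xi^2$. Moreover, the lifting operator $\bm{M}=(\Ac^T\Ac+\tau^{-1}\xi^2\bm{I})^{-1}\Ac^T\Af$ satisfies
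\begin{equation}
\label{eq:Mbound}
\norm{\bm{M}}_2\leq\sqrt{\tau},\qquad\norm{\bm{E}_I}_2\leq\xi.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofupper}.
\end{proof}

The operator $\bm{M}$ is formed from $\Ac$ and $\Af^T\Ac$, which are the two matrices accumulated by the single-pass algorithms of~\cite{dd}. It thus adapts to the coefficients without requiring access to them. By (\ref{eq:ddbound}), the error of SPC-SVD is at most $\sigma_{f,k+1}+\xi$. By (\ref{eq:lift}), any row ID $\bm{P}_c\Ac(\mathcal{I},:)$ of the coarse data lifts with almost no loss:
\begin{equation}
\norm{\Af-\bm{P}_c\Ac(\mathcal{I},:)\bm{M}}_2\leq\sqrt{\tau}\,\norm{\Ac-\bm{P}_c\Ac(\mathcal{I},:)}_2+\xi.
\end{equation}

\begin{remark}
The bound on $\norm{\bm{M}}_2$ makes the result stable under solver error. If $\Af$ is replaced by $\Af+\bm{E}$, the lifting error grows by at most $\norm{\bm{E}}_2+\sqrt{\tau}\norm{\bm{E}\bm{D}}_2$.
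\end{remark}

\section{A lower bound for all deterministic sketches}
\label{sec:lower}
The next result shows that the loss of accuracy for $\alpha<1$ is shared by every sketch which is fixed before the equation is known.

\begin{theorem}
\label{thm:lower}
Let $d\geq2$ and $0\leq\alpha<1$. There is a Fourier mode $f_*$, depending only on $d,\alpha,\kappa,B$, with the following property. Let $\bm{D}\in\R^{n\times n_c}$ be arbitrary, where $n_c\geq2$ and $\Psi_\alpha(n)\geq C\Psi_\alpha(n_c)$. Then there is an equation in $\mathcal{P}_\alpha$, with $b=0$ and $b_0=0$, such that
\begin{equation}
\label{eq:lower}
\min_{\bm{M}}\norm{\Af-\Af\bm{D}\bm{M}}_2\geq\exp(-C\Psi_\alpha(n_c))
\end{equation}
for every orthonormal family of initial data whose span contains $f_*$.

For $0<\alpha<1$ and any $\varepsilon>0$, the same statement holds with $\Psi_\alpha(n_c)$ replaced by $\Psi_\alpha(n_c)^{1+\varepsilon}$ in both places, and with $\norm{\nabla_x^qa}_{L^\infty}\leq C_q$ for every $q\geq1$. Here $f_*$ may depend on $\varepsilon$, and the $C_q$ do not depend on $\bm{D}$, $n$, or $n_c$.
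\end{theorem}
\begin{proof}
See Section~\ref{sec:prooflower}.
\end{proof}

For $\alpha>0$, the condition $\Psi_\alpha(n)\geq C\Psi_\alpha(n_c)$ only asks that the coarsening factor $n/n_c$ exceed a constant. The bound applies to every approximation whose columns lie in the range of $\Ac$. It is therefore not avoided by following $\bm{D}$ with a random projection, or by power iteration with the coarse Gramian $\Ac\Ac^T$, both of which are used in~\cite{dd}. The second statement shows that uniform bounds on all spatial derivatives of the coefficient need not improve the power in (\ref{eq:psi}).

\section{Comparison with the truncated SVD and Gaussian sketches}
\label{sec:compare}
To turn these estimates into relative errors, the singular values of the data must be located.

\begin{theorem}
\label{thm:spectrum}
Every data matrix of class $\mathcal{P}_0$ satisfies $\sigma_{f,k}\leq C\exp(-ck^{2/d})$ for all $k\geq1$. Suppose further that the class is $\mathcal{P}_1$, that $n\geq Ck$, and that the initial data are orthonormal with span containing the $k+1$ lowest real Fourier modes. Then $\sigma_{f,k+1}\geq\exp(-Ck^{2/d})$.
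\end{theorem}
\begin{proof}
See Section~\ref{sec:proofspectrum}.
\end{proof}

\begin{corollary}
\label{cor:relative}
Let the initial data be orthonormal, and let $\hat{\bm{A}}_f$ be the rank-$k$ output of SPC-SVD.
\begin{enumerate}
\item[(i)] If the equation is in $\mathcal{P}_1$ and the span of the initial data contains the $k+1$ lowest Fourier modes, then every coarse grid sketch with $n_c\geq Ck$ gives
\begin{equation}
\norm{\Af-\hat{\bm{A}}_f}_2\leq\big(1+\exp(-c\,n_c^{2/d})\big)\,\sigma_{f,k+1}.
\end{equation}
\item[(ii)] Let $d\geq2$, $\alpha<1$, and $n_c\geq2$, and let the span of the initial data contain $f_*$. If $\bm{D}$ gives $\norm{\Af-\hat{\bm{A}}_f}_2\leq2\sigma_{f,k+1}$ for all equations in $\mathcal{P}_\alpha$, then $\Psi_\alpha(n_c)\geq c\min\{k^{2/d},\Psi_\alpha(n)\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), Theorems~\ref{thm:upper} and~\ref{thm:spectrum} give $\xi/\sigma_{f,k+1}\leq\exp(Ck^{2/d}-c\,n_c^{2/d})$, and (\ref{eq:ddbound}) applies. In (ii), either $\Psi_\alpha(n)<C\Psi_\alpha(n_c)$, or Theorems~\ref{thm:lower} and~\ref{thm:spectrum} give $\exp(-C\Psi_\alpha(n_c))\leq C\exp(-ck^{2/d})$. Since $\Psi_\alpha(n_c)\geq\log2$, the claim follows in both cases.
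\end{proof}

On a sufficiently fine grid, (ii) requires $n_c\geq ck^{(1+\alpha)/(2\alpha)}$ for $0<\alpha<1$, and $n_c\geq\exp(ck^{2/d})$ for $\alpha=0$.

\subsection{Summary of rates}
Consider the minimax lifting error
\begin{equation}
\mathcal{E}_\alpha(n_c)=\inf_{\bm{D}\in\R^{n\times n_c}}\ \sup_{\Af\text{ of class }\mathcal{P}_\alpha}\ \min_{\bm{M}}\norm{\Af-\Af\bm{D}\bm{M}}_2 .
\end{equation}
For $d\geq2$, $0\leq\alpha\leq1$, large $n_c$, and $\Psi_\alpha(n)\geq C\Psi_\alpha(n_c)$, the preceding results give
\begin{equation}
\label{eq:minimax}
\exp(-C\Psi_\alpha(n_c))\leq\mathcal{E}_\alpha(n_c)\leq\exp(-c\Psi_\alpha(n_c)).
\end{equation}
The upper bound is Theorem~\ref{thm:upper} on the largest grid with at most $n_c$ nodes. The lower bound is Theorem~\ref{thm:lower} if $\alpha<1$, and Theorem~\ref{thm:spectrum} with $k=n_c$ if $\alpha=1$.

For a Gaussian $\bm{D}$ with $n_c=k+p$ columns and $k,p\geq2$, Theorem 10.5 of~\cite{halko} states that
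\begin{equation}
\mathbb{E}\norm{\Af-\Ac\Ac^+\Af}_F\leq\Big(1+\frac{k}{p-1}\Big)^{1/2}\Big(\sum_{j>k}\sigma_{f,j}^2\Big)^{1/2}.
\end{equation}
With $k=\lfloor n_c/2\rfloor$, Theorem~\ref{thm:spectrum} bounds this by $C\exp(-c\,n_c^{2/d})$ for every $\alpha$. No sketch improves this rate, because $\mathcal{P}_1\subseteq\mathcal{P}_\alpha$. Table~\ref{tab:rates} expresses the comparison in terms of sketch size.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\hline
Regularity of $a$ in time & Coarse grid, and best deterministic sketch & Gaussian sketch\\
\hline
Lipschitz & $\Theta(\log^{d/2}(1/\mathrm{tol}))$ & $\Theta(\log^{d/2}(1/\mathrm{tol}))$\\
$\alpha$-H\"older, $0<\alpha<1$ & $\Theta(\log^{d(1+\alpha)/(4\alpha)}(1/\mathrm{tol}))$ & $\Theta(\log^{d/2}(1/\mathrm{tol}))$\\
Measurable & $(1/\mathrm{tol})^{\Theta(1)}$ & $\Theta(\log^{d/2}(1/\mathrm{tol}))$\\
\hline
\end{tabular}
\caption{Number of columns $n_c$ needed for worst-case lifting error $\mathrm{tol}$, for $d\geq2$ and a sufficiently fine grid. The Gaussian error is taken in expectation.}
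\label{tab:rates}
\end{table}

\section{Proofs of main theoretical results}
\label{sec:proofs}
Two classical facts about equations in $\mathcal{P}_0$ are used; see~\cite[Chapter III]{lsu} and~\cite{aronson}. First, (\ref{eq:pde}) has a unique weak solution $u\in L^2(0,1;H^1)\cap H^1(0,1;H^{-1})\subset C([0,1];L^2)$, and
\begin{equation}
\label{eq:energy}
\frac{d}{dt}\norm{u}^2\leq-\kappa^{-1}\norm{\nabla u}^2+C\norm{u}^2.
\end{equation}
The solution operator from time $s$ to time $t$ is denoted $T_{s,t}$. Second, by the De Giorgi--Nash--Moser theorem, there is $\beta\in(0,1)$ such that, for $0<r\leq1$ and $0<|x-y|\leq r/2$,
\begin{equation}
\label{eq:nash}
|u(1,x)|+\Big(\frac{r}{|x-y|}\Big)^{\beta}|u(1,x)-u(1,y)|\leq C\Big(r^{-d-2}\int_{1-r^2}^1\int_{|x'-x|<r}u^2\,dx'\,dt\Big)^{1/2}.
\end{equation}

\subsection{A monotonicity formula}
All three theorems use one estimate, which limits how quickly energy can move to high frequencies. Let $\tilde a$ be symmetric with $\kappa^{-1}I\preceq\tilde a\preceq\kappa I$, and let $\mu>0$. Write
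\begin{equation*}
L=-\nabla\cdot\tilde a\nabla,\qquad\tilde a(v,w)=\int\tilde a\nabla v\cdot\nabla w,\qquad[v,w]=\tilde a(v,w)+\mu(v,w).
\end{equation*}
For $u\in L^2$, define
\begin{equation}
z=(\mu+L)^{-1}u,\qquad W=2\mu(u,z)-\norm{u}^2=\Big(\frac{\mu-L}{\mu+L}\,u,\,u\Big).
\end{equation}
Thus $W$ counts energy below the eigenvalue $\mu$ positively, and energy above it negatively. Clearly $W\leq\norm{u}^2$. For nonzero $u\in H^1$, the inequality $\norm{u}^4=[z,u]^2\leq(u,z)[u,u]$ gives
\begin{equation}
\label{eq:Wlower}
W\geq\frac{\mu\norm{u}^2-\tilde a(u,u)}{\mu\norm{u}^2+\tilde a(u,u)}\,\norm{u}^2.
\end{equation}

\begin{lemma}
\label{lem:cone}
There are $\omega_0,\mu_0>0$ and $C_0\geq2$, depending only on $\kappa$ and $B$, with the following property. Let $u$ solve an equation in $\mathcal{P}_0$ on a closed time interval. On that interval, let $\tilde a(t)\in L^\infty$ and $\mu(t)\geq\mu_0$ be continuously differentiable, with
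\begin{equation}
\label{eq:conehyp}
\norm{a-\tilde a}_{L^\infty}\leq\omega\leq\omega_0,\qquad\norm{\tilde a'}_{L^\infty}\leq\ell,\qquad g:=\mu'/\mu\geq C_0(1+\ell+\omega^2\mu).
\end{equation}
Then $W(t)$ is absolutely continuous, and $W'+2\mu W\geq\frac14\min\{\mu,g\}\norm{u}^2$ almost everywhere. In particular, $\exp(2\int^t\mu)\,W(t)$ is nondecreasing.
\end{lemma}
\begin{proof}
The operator $(\mu+L)^{-1}:H^{-1}\to H^1$ is continuously differentiable in $t$, and $u$ is absolutely continuous with values in $H^{-1}$. Hence $(u,z)$ is absolutely continuous, as is $\norm{u}^2$. Let $v=2\mu z-u$, which lies in $H^1$ for almost every $t$. Differentiating, and using $(u,z)=\mu\norm{z}^2+\tilde a(z,z)$,
\begin{equation}
\label{eq:Wprime}
W'=2\langle u',v\rangle+2\mu'\,\tilde a(z,z)-2\mu\,\tilde a'(z,z).
\end{equation}
The equation gives $\langle u',v\rangle=-\tilde a(u,v)+E$, where $E=-\int(a-\tilde a)\nabla u\cdot\nabla v+\int(b\cdot\nabla u+b_0u)v$. Therefore
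\begin{equation*}
|E|\leq\theta\,[u,u]^{1/2}[v,v]^{1/2},\qquad\theta=\kappa\omega+B\sqrt{\kappa/\mu}+B/\mu.
\end{equation*}
Set $V=[v,v]$ and $Z=4\mu\,\tilde a(z,z)$. Since $[z,w]=(u,w)$ for all $w\in H^1$, direct expansion gives
\begin{subequations}
\begin{align}
V&=\mu(u,v)-\tilde a(u,v)=\mu W-\tilde a(u,v),\label{eq:id1}\\
\norm{u}^2&=\norm{v}^2+Z\leq V/\mu+Z,\label{eq:id2}\\
[u,u]&=V+4\mu\norm{u}^2-4\mu^2(u,z)\leq5V+4\mu Z.\label{eq:id3}
\end{align}
\end{subequations}
By (\ref{eq:id3}), $2|E|\leq V+\theta^2(5V+4\mu Z)$. Inserting this and (\ref{eq:id1}) in (\ref{eq:Wprime}),
\begin{equation*}
W'+2\mu W\geq2V-2|E|+\tfrac12(g-\kappa\ell)Z\geq(1-5\theta^2)V+\tfrac12(g-\kappa\ell-8\theta^2\mu)Z.
\end{equation*}
Choose $\omega_0$ and $\mu_0\geq1$ so that $\theta^2\leq1/10$. Since $\theta^2\mu\leq C(1+\omega^2\mu)$, a large $C_0$ ensures $\kappa\ell+8\theta^2\mu\leq g/2$. The right side is then at least $V/2+gZ/4$, and (\ref{eq:id2}) completes the proof.
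\end{proof}

For equations in $\mathcal{P}_\alpha$ with $\alpha>0$, the lemma is applied to the time average
\begin{equation}
\label{eq:steklov}
\tilde a(t)=\frac1\delta\int_t^{t+\delta}a(\min\{s,1\})\,ds,\qquad\text{for which}\qquad\omega=B\delta^\alpha,\quad\ell=B\delta^{\alpha-1}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{sec:proofupper}
The first lemma states that a solution which loses most of its norm just before the final time was already very small.

\begin{lemma}
\label{lem:doubling}
Let $u$ solve an equation in $\mathcal{P}_\alpha$, $0<\alpha\leq1$. For small $r>0$,
\begin{equation}
\label{eq:doubling}
r^{-2}\int_{1-r^2}^1\norm{u}^2dt\leq C\norm{u(1)}^2+C\exp\big(-c\,r^{-4\alpha/(1+\alpha)}\big)\norm{u(0)}^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu_*=r^{-2}$, and use (\ref{eq:steklov}) with $\delta=\mu_*^{-1/(1+\alpha)}$, so that $\omega^2\mu_*=B^2\delta^{\alpha-1}$. Put
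\begin{equation*}
g_*=C_0(1+B+eB^2)\,\delta^{\alpha-1},\qquad t_1=1-r^2,\qquad t_0=t_1-1/g_*.
\end{equation*}
Then $\mu_*/g_*=c\,r^{-4\alpha/(1+\alpha)}$. For small $r$, it follows that $g_*\leq\mu_*$ and $t_0\geq0$. Define
\begin{equation*}
\mu(t)=\mu_*e^{g_*(t-t_1)}\ \text{ on }[t_0,t_1],\qquad\mu(t)=\mu_*e^{\mu_*(t-t_1)}\ \text{ on }[t_1,1].
\end{equation*}
Since $\mu_*/e\leq\mu\leq e\mu_*$, the hypotheses of Lemma~\ref{lem:cone} hold on both intervals when $r$ is small.

If $W(t_1)>0$, integrating the inequality of that lemma over $[t_1,1]$ gives
\begin{equation*}
\norm{u(1)}^2\geq W(1)\geq\tfrac14e^{-2e}\mu_*\int_{t_1}^1\norm{u}^2dt,
\end{equation*}
which implies (\ref{eq:doubling}).

If $W(t_1)\leq0$, then $W\leq0$ on $[t_0,t_1]$ by monotonicity. By (\ref{eq:Wlower}), $\kappa\norm{\nabla u}^2\geq\mu\norm{u}^2$ almost everywhere on this interval. Hence (\ref{eq:energy}) yields $\norm{u(t)}^2\leq C\exp(-c\mu_*/g_*)\norm{u(0)}^2$ for all $t\geq t_1$, which again implies (\ref{eq:doubling}).
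\end{proof}

Consider a uniform grid with $n'$ nodes $x_j$ and spacing $h$. A map $S$ is called a {\it sampler of size $n'$} if $(Sv)_j=h^{d/2}\int v\,d\nu_j$, where $\nu_j$ is a probability measure supported within distance $h$ of $x_j$ in the maximum norm. Both $S_f$ and, for a coarse grid sketch, $\bm{D}^TS_f$ are samplers.

\begin{lemma}
\label{lem:sampling}
Let $0\leq\alpha\leq1$ and $0<\vartheta<1$. For every sampler of size $n'\geq C$ and every solution of an equation in $\mathcal{P}_\alpha$,
\begin{equation}
\label{eq:sampling}
\big|\,\norm{Su(1)}_2-\norm{u(1)}\,\big|\leq\vartheta\norm{u(1)}+\exp(-c\Psi_\alpha(n'))\norm{u(0)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar u$ equal $\int u(1)\,d\nu_j$ on the cube of side $h$ centered at $x_j$, so that $\norm{\bar u}=\norm{Su(1)}_2$. A point of this cube is within distance $\frac32\sqrt d\,h$ of every point in the support of $\nu_j$. For $3\sqrt d\,h\leq r\leq1$, (\ref{eq:nash}) therefore bounds $|u(1,x)-\bar u(x)|$. Squaring and integrating in $x$ gives
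\begin{equation*}
\norm{u(1)-\bar u}\leq C(h/r)^\beta\Big(r^{-2}\int_{1-r^2}^1\norm{u}^2dt\Big)^{1/2}.
\end{equation*}
If $\alpha=0$, take $r=1$ and use (\ref{eq:energy}). If $\alpha>0$, use Lemma~\ref{lem:doubling}, with $r/h$ a constant so large that the coefficient of $\norm{u(1)}$ is at most $\vartheta$. As $h=2\pi(n')^{-1/d}$, (\ref{eq:sampling}) follows in both cases.
\end{proof}

Now let $\bm{y}\in\R^m$ be a unit vector and $u=\sum_iy_iu_i$. Then $\norm{u(0)}\leq1$, $\Af^T\bm{y}=S_fu(1)$, and $\Ac^T\bm{y}=\bm{D}^TS_fu(1)$. Apply Lemma~\ref{lem:sampling} to both samplers, with $(1+\vartheta)/(1-\vartheta)=\tau^{1/4}$. Since $n\geq n_c$, eliminating $\norm{u(1)}$ gives
\begin{equation*}
\norm{\Af^T\bm{y}}_2\leq\tau^{1/4}\norm{\Ac^T\bm{y}}_2+C\exp(-c\Psi_\alpha(n_c)),
\end{equation*}
and the same bound with $\Af$ and $\Ac$ exchanged. Squaring, applying Young's inequality, and decreasing $c$ proves (\ref{eq:gram}) for large $n_c$.

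The bound (\ref{eq:Mbound}) follows by the factorization argument of Douglas~\cite{douglas}. Let $\bm{Z}=[\sqrt\tau\Ac\,\vert\,\xi\bm{I}]$ and $\bm{X}=\bm{Z}^T(\bm{Z}\bm{Z}^T)^{-1}\Af$. Then $\Af=\bm{Z}\bm{X}$, and $\Af\Af^T\preceq\bm{Z}\bm{Z}^T$ implies $\norm{\bm{X}}_2\leq1$. The two blocks of $\bm{X}$ are $\bm{M}/\sqrt\tau$ and $\bm{E}_I/\xi$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:prooflower}
A single Fourier mode, called the carrier, is driven to infinite frequency, so that it vanishes at $t=1$. Along the way it is used to create a small additional function, which survives until $t=1$ and is invisible to $\bm{D}$.

In this section $b=0$ and $b_0=0$, and $x_1,x_2$ denote the first two coordinates of $x$. A smooth nondecreasing function $\chi$ is fixed, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The first lemma is a quantitative version of the step in~\cite{plis,miller,mandache}.

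\begin{lemma}
\label{lem:transfer}
Let $K\leq K'\leq(1+\Gamma\eta)K$ be positive integers, where $\eta>0$ is small in terms of $\Gamma$. Let $\delta$ satisfy $R:=\eta K^2\delta\geq1$. On a time interval of length $6\delta$ there is a smooth symmetric coefficient $a$, equal to $I$ at both ends, whose solution operator maps $\cos Kx_1$ to $\gamma\cos K'x_2$, where
\begin{equation}
\label{eq:transfer}
e^{-CK^2\delta}\leq\gamma\leq e^{-1},\qquad|a-I|+\delta|\partial_ta|\leq C\eta,\qquad|\nabla_x^qa|\leq C_qK^qe^{-R}\quad(q\geq1).
\end{equation}
The constants depend only on $\Gamma$ and $q$.
\end{lemma}
\begin{proof}
Let $t\in[-3\delta,3\delta]$, $X=Kx_1$, $Y=K'x_2$, and $\varrho=(1-\eta)K^2/K'^2$, so that $0\leq1-\varrho\leq C\eta$. Let $a^0$ be the identity matrix except for the entry
\begin{equation*}
a^0_{22}(t)=1-(1-\varrho)\,\chi(3+t/\delta)\,\chi(3-t/\delta),
\end{equation*}
which equals $\varrho$ for $|t|\leq2\delta$. With $\chi_1(t)=\chi(2-t/\delta)$ and $\chi_2(t)=\chi(2+t/\delta)$, define for $t\leq2\delta$
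\begin{equation*}
u=e^{-K^2(t+3\delta)}\big(\chi_1\cos X+\chi_2\,e^{Rt/\delta}\cos Y\big).
\end{equation*}
Since $\varrho K'^2=K^2-R/\delta$,
\begin{equation}
\label{eq:residual}
\partial_tu-\nabla\cdot(a^0\nabla u)=e^{-K^2(t+3\delta)}\big(\chi_1'\cos X+\chi_2'\,e^{Rt/\delta}\cos Y\big).
\end{equation}
This residual is absorbed using the symmetric matrix
\begin{equation*}
G_s=\begin{pmatrix}2s\sin^2Y-\cos X\cos Y&-2\sin X\sin Y\\-2\sin X\sin Y&0\end{pmatrix}.
\end{equation*}
In the variables $(X,Y)$, the field $G_s\nabla(\cos X+s\cos Y)$ equals $(\sin X\cos X\cos Y,\ 2\sin^2X\sin Y)$, and its divergence is $\cos Y$.

The derivative $\chi_2'$ is supported in $[-2\delta,-\delta]$, where $\chi_1=1$. On this interval, add to the leading $2\times2$ block of $a^0$ the matrix
\begin{equation*}
\chi_2'\,e^{Rt/\delta}\,\Sigma^{-1}G_s\Sigma^{-1},\qquad s=\chi_2e^{Rt/\delta}\in[0,1],\qquad\Sigma=\operatorname{diag}(K,K').
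\end{equation*}
On $[\delta,2\delta]$, add the corresponding matrix with the two coordinates exchanged, with prefactor $\chi_1'e^{-Rt/\delta}$ and $s=\chi_1e^{-Rt/\delta}$. For the resulting coefficient $a$, the residual (\ref{eq:residual}) cancels.

The added terms have size at most $Ce^{-R}/(K^2\delta)=C\eta e^{-R}/R$. A time derivative costs a factor $C(1+R)/\delta$, and each space derivative costs a factor $CK$. This proves the bounds on $a$. Finally, $u(2\delta)=e^{-(5-2\eta)K^2\delta}\cos Y$. On $[2\delta,3\delta]$, where $a=a^0$, this mode is multiplied by a number in $[e^{-K'^2\delta},1]$. Since $K^2\delta\geq1$, the bounds on $\gamma$ follow.
\end{proof}

The second lemma writes a prescribed function onto the carrier.

\begin{lemma}
\label{lem:write}
Let $K$ be a large integer. Let $\psi$ be a real trigonometric polynomial of degree at most $K$ in each variable, with zero mean in $x_2$ and $\norm{\psi}_{L^\infty}\leq K^{-4}$. On a time interval of length $K^{-2}$ there is a smooth symmetric coefficient $a$, equal to $I$ at both ends, whose solution operator maps $\cos Kx_1$ to $e^{-1}(\cos Kx_1+\psi\sin^4Kx_1)$. Moreover,
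\begin{equation}
\label{eq:write}
|a-I|+K^{-2}|\partial_ta|\leq CK\norm{\psi}_{L^\infty},\qquad|\nabla_x^qa|\leq C_qK^{q+1}\norm{\psi}_{L^\infty}\quad(q\geq1).
\end{equation}
\end{lemma}
\begin{proof}
Use the variables $Kx$ and $s=K^2t-1\in[-1,0]$, which preserve the form of the equation. Call the first two space variables $X$ and $Y$. With $\phi=\psi\sin^4X$, set
\begin{equation*}
w=\chi(s+1)\big(\phi+s(\phi+\Delta\phi)\big),\qquad U=\cos X+w,\qquad u=e^{-s-1}U.
\end{equation*}
Then $u$ has the required initial and final values, and $\partial_su-\Delta u=e^{-s-1}\rho$ with $\rho=\partial_sw-w-\Delta w$. The function $\rho$ vanishes at $s=-1$ and $s=0$, and has zero mean in $Y$. Let $\sigma$ be its antiderivative in $Y$ with zero mean. The two functions
\begin{equation*}
F_1=\sin X\,\big(\rho\cos X-\tfrac12\rho_X\sin X\big),\qquad F_2=\sin^2X\,\big(2\sigma+\tfrac12\sigma_{XX}\big)
\end{equation*}
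satisfy $\partial_XF_1=\rho\cos2X-\frac12\rho_{XX}\sin^2X$, and hence $\partial_XF_1+\partial_YF_2=\rho$.

It remains to write the field $(F_1,F_2,0,\dots,0)$ as $G\nabla U$ with $G$ symmetric. Both $\phi$ and $\Delta\phi$ contain the factor $\sin^2X$, so $w=\tilde w\sin^2X$. By Bernstein's inequality, each derivative of $\tilde w$ and of $\rho$ is $\mathcal{O}(\norm{\psi}_{L^\infty})$. The period in $Y$ is $2\pi K$, so each derivative of $\sigma$ is $\mathcal{O}(K\norm{\psi}_{L^\infty})$. In particular,
\begin{equation*}
U_X=-\Theta\sin X,\qquad\Theta=1-2\tilde w\cos X-\tilde w_X\sin X\geq\tfrac12.
\end{equation*}
Define
\begin{equation*}
G_{12}=G_{21}=F_2/U_X,\qquad G_{11}=(F_1-G_{12}U_Y)/U_X,
\end{equation*}
and let all other entries of $G$ be zero. One factor $\sin X$ remains in $G_{12}$, and $F_1$ also contains one, so both quotients are smooth. Then $\nabla\cdot(G\nabla U)=\rho$, and $u$ solves the equation with $a=I+G$. The matrix $G$ vanishes at $s=-1$ and $s=0$, and each of its derivatives is $\mathcal{O}(K\norm{\psi}_{L^\infty})$. Returning to the original variables gives (\ref{eq:write}).
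\end{proof}

\paragraph{The cascade}
Step $j$ is the coefficient of Lemma~\ref{lem:transfer} with parameters $(K_j,K_{j+1},\eta_j,\delta_j)$, for $j\geq j_0$. The roles of $x_1$ and $x_2$ alternate from one step to the next. If $0<\alpha<1$, take
\begin{equation}
\label{eq:params}
\eta_j=1/j,\qquad\delta_j=\Lambda j^{-1/\alpha},\qquad K_j=\lceil j^p\rceil,\qquad p=\frac{1+\alpha}{2\alpha}+\varepsilon,
\end{equation}
where $\Lambda\geq1$, and $\varepsilon=0$ for the first statement of the theorem. The lemma applies with $\Gamma=2^p$ and $R_j\geq j^{2\varepsilon}$. By (\ref{eq:transfer}), the H\"older constant in time of step $j$ is at most $C\eta_j\delta_j^{-\alpha}=C\Lambda^{-\alpha}$. Fix $\Lambda$ so that this is at most $B/2$.

If $\alpha=0$, take
\begin{equation}
\label{eq:params0}
\eta_j=\eta,\qquad K_j=\lceil(1+\eta)^j\rceil,\qquad\delta_j=1/(\eta K_j^2),
\end{equation}
where $\eta$ is a small constant. For large $j$, the lemma applies with $\Gamma=2$ and $R_j=1$.

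Let $\Delta_J=6\sum_{j\geq J}\delta_j$ be the total duration of the steps $j\geq J$. Fix $j_0$, after fixing $\eta$ if $\alpha=0$, so that $\Delta_{j_0}\leq1/2$ and every step satisfies $|a-I|\leq C\eta_j\leq\min\{\omega_0,1-\kappa^{-1}\}$. Let $f_*$ be the normalized mode $\cos K_{j_0}x_1$.

Given a large $J$ with $J-j_0$ even, and a function $\psi$, build $a$ on $[0,1]$ from four consecutive parts:
\begin{enumerate}
\item the coefficient $I$, for a time $1-\Delta_{j_0}-K_J^{-2}$;
\item the steps $j_0,\dots,J-1$;
\item the coefficient of Lemma~\ref{lem:write} for $K_J$ and $\psi$, which ends at $t_*=1-\Delta_J$;
\item the steps $j\geq J$, followed by $a(1)=I$.
\end{enumerate}
In the third part, $|a-I|+|\partial_ta|\leq C/K_J$. Since $a=I$ at every junction, the H\"older constant on $[0,1]$ is at most twice the supremum of those of the pieces. The equation therefore belongs to $\mathcal{P}_\alpha$ for large $J$.

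The solution with initial value $f_*$ satisfies
\begin{equation}
\label{eq:amplitude}
u(t_*)=\gamma_*(\cos K_Jx_1+\phi),\qquad\phi=\psi\sin^4K_Jx_1,\qquad\gamma_*\geq c\exp\Big(-C\sum_{j=j_0}^{J-1}K_j^2\delta_j\Big).
\end{equation}
The operator $T=T_{t_*,1}$ does not depend on $\psi$. Each remaining step reduces the norm of the carrier by at least a factor $e$, and weak solutions are continuous in $L^2$. Hence $T\cos K_Jx_1=0$ and
\begin{equation}
\label{eq:final}
u(1)=\gamma_*T\phi.
\end{equation}

\paragraph{Survival of $\phi$}
Let $\mu_J=c_1/(\eta_J^2\Delta_J)$, where $c_1$ is a small constant. For both (\ref{eq:params}) and (\ref{eq:params0}), $\Delta_J$ is comparable to $\delta_J/\eta_J$. Consequently $\mu_J\leq Cc_1K_J^2/R_J\leq K_J^2$. Also, $\mu_J$ is comparable to $J^{1+1/\alpha}$ if $\alpha>0$, and to $K_J^2$ if $\alpha=0$.

Apply Lemma~\ref{lem:cone} on $[t_*,1]$ to the solution starting from $\phi$, with
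\begin{equation*}
\tilde a=I,\qquad\ell=0,\qquad\omega=C\eta_J,\qquad\mu(t)=\mu_Je^{(t-t_*)/\Delta_J}.
\end{equation*}
Here $g=1/\Delta_J$ and $\omega^2\mu\leq Cc_1/\Delta_J$, so (\ref{eq:conehyp}) holds when $c_1$ is small and $J$ is large. It follows that
\begin{equation}
\label{eq:survive}
\norm{T\phi}^2\geq W(1)\geq\exp(-2ec_1\eta_J^{-2})\,W(t_*).
\end{equation}

Let $\mathcal{V}_J$ be the space of real trigonometric polynomials whose frequencies $\zeta\in\mathbb{Z}^d$ satisfy $|\zeta|^2\leq\mu_J/100$ and $\zeta_2\neq0$. For large $J$, $\dim\mathcal{V}_J\geq c\mu_J^{d/2}$. For $\psi\in\mathcal{V}_J$,
\begin{equation*}
\phi=\tfrac38\psi-\tfrac12\psi\cos2K_Jx_1+\tfrac18\psi\cos4K_Jx_1.
\end{equation*}
The five shifted copies of the spectrum of $\psi$ in this formula are disjoint, because $|\zeta|\leq K_J/10$. The first term has squared norm $\frac{18}{128}\norm{\psi}^2$, and the other two together have squared norm $\frac{17}{128}\norm{\psi}^2$. Since $L=-\Delta$,
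\begin{equation}
\label{eq:Wstart}
W(t_*)\geq\Big(\frac{99}{101}\cdot\frac{18}{128}-\frac{17}{128}\Big)\norm{\psi}^2\geq\frac{\norm{\psi}^2}{200}.
\end{equation}

\paragraph{Choice of $\psi$}
Let $J$ be the smallest index which meets the preceding requirements and has $\dim\mathcal{V}_J>n_c$. Then $J^2\leq C\Psi_\alpha(n_c)$ if $\alpha>0$, and $J\leq C\log n_c$ if $\alpha=0$. The linear map
\begin{equation*}
\mathcal{V}_J\to\R^{n_c},\qquad\psi\mapsto\bm{D}^TS_fT(\psi\sin^4K_Jx_1),
\end{equation*}
has a nontrivial kernel. Choose $\psi$ in this kernel with $\norm{\psi}_{L^\infty}=e^{-J}K_J^{-4}$. By (\ref{eq:final}), $\bm{D}^TS_fu(1)=0$.

The Cauchy--Schwarz inequality for Fourier coefficients gives $\norm{\psi}\geq cK_J^{-d/2}\norm{\psi}_{L^\infty}$. The sum in (\ref{eq:amplitude}) is at most $CJ^{2+2\varepsilon}$ if $\alpha>0$, and at most $CJ$ if $\alpha=0$. Combining (\ref{eq:amplitude})--(\ref{eq:Wstart}), with $\varepsilon=0$ if $\alpha=0$,
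\begin{equation*}
\norm{u(1)}\geq\exp\big(-C\Psi_\alpha(n_c)^{1+\varepsilon}\big).
\end{equation*}
Lemma~\ref{lem:sampling} with $\vartheta=1/2$ and the hypothesis on $n$ now give $\norm{S_fu(1)}_2\geq\frac14\norm{u(1)}$. Write $f_*=\sum_iy_if_i$, where $\norm{\bm{y}}_2=1$. Then $\Af^T\bm{y}=S_fu(1)$ and $\bm{y}^T\Af\bm{D}=0$. For every $\bm{M}$, therefore,
\begin{equation*}
\norm{\Af-\Af\bm{D}\bm{M}}_2\geq\norm{\bm{y}^T\Af}_2\geq\tfrac14\norm{u(1)},
\end{equation*}
which proves both lower bounds.

Finally, let $\varepsilon>0$. By (\ref{eq:transfer}) and (\ref{eq:write}), $|\nabla_x^qa|$ is at most $C_qK_j^q\exp(-j^{2\varepsilon})$ in step $j$, and at most $C_qK_J^{q}e^{-J}$ in the third part. These quantities are bounded uniformly in $j$ and $J$. \qed

\subsection{Proof of Theorem~\ref{thm:spectrum}}
\label{sec:proofspectrum}
The upper bound is the standard volume contraction argument~\cite{temam}. Assume $k\leq m$, and let $F\bm{y}=T_{0,1/2}\sum_iy_if_i$. Let $\mathcal{G}(t)$ be the Gram determinant of the $k$ solutions which correspond to the leading right singular vectors of $F$. Then $\mathcal{G}(0)\leq1$ and $\mathcal{G}(1/2)\geq\sigma_k(F)^{2k}$.

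If $\mathcal{G}$ vanishes at some time in $[0,1/2]$, then $\sigma_k(F)=0$ by forward uniqueness. Otherwise, let $e_1,\dots,e_k$ be an orthonormal basis for the span of these solutions at time $t$. For almost every $t$,
\begin{align*}
(\log\mathcal{G})'&=2\sum_{i=1}^k\int\big(-a\nabla e_i\cdot\nabla e_i+(b\cdot\nabla e_i+b_0e_i)e_i\big)\\
&\leq-\kappa^{-1}\sum_{i=1}^k\norm{\nabla e_i}^2+Ck\leq-ck^{1+2/d}+Ck,
\end{align*}
because $\sum_i\norm{\nabla e_i}^2$ is at least the sum of the $k$ smallest eigenvalues of $-\Delta$. Thus $\sigma_k(F)\leq C\exp(-ck^{2/d})$. Now $\Af^T=S_fT_{1/2,1}F$, and $S_fT_{1/2,1}$ has norm at most $C$, by (\ref{eq:nash}) with $r=1/2$ and (\ref{eq:energy}). The upper bound follows.

For the lower bound, let $f$ be a unit vector in the span of the $k+1$ lowest Fourier modes, so that $\norm{\nabla f}^2\leq Ck^{2/d}$. Let
\begin{equation*}
g=C_0(1+B+B^2),\qquad\mu(t)=C_1k^{2/d}e^{gt},
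\end{equation*}
and use (\ref{eq:steklov}) with $\alpha=1$ and $\delta=\mu(1)^{-1/2}$. Then $\ell=B$ and $\omega^2\mu\leq B^2$. For large $C_1$, Lemma~\ref{lem:cone} applies on $[0,1]$, and (\ref{eq:Wlower}) gives $W(0)\geq1/2$. Hence
\begin{equation*}
\norm{u(1)}^2\geq W(1)\geq\tfrac12e^{-2\mu(1)}\geq\exp(-Ck^{2/d}).
\end{equation*}
If $n\geq Ck$, Lemma~\ref{lem:sampling} yields $\norm{S_fu(1)}_2\geq\frac14\norm{u(1)}$. Therefore $\norm{\Af^T\bm{y}}_2\geq\exp(-Ck^{2/d})\norm{\bm{y}}_2$ on a subspace of $\R^m$ of dimension $k+1$, which proves the bound on $\sigma_{f,k+1}$. \qed

\section{Conclusions}
\label{sec:conclusions}
For linear parabolic data, the lifting error which controls coarse grid sketching has been bounded in terms of the equation alone. Sub-sampling and local averaging attain the best worst-case rate of any deterministic sketch, even when the coefficients are rough in space. That rate is set by regularity in time. It equals the Gaussian rate for Lipschitz coefficients, has a smaller power of $n_c$ for H\"older coefficients, and is algebraic for measurable ones.

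The results have several limitations. The constants in (\ref{eq:minimax}) are not matched, so for $\alpha=0$ the algebraic order is not identified. The constants also depend on the strength of advection relative to diffusion, and so the results do not by themselves explain experiments on turbulent flows. Theorem~\ref{thm:lower} uses two space dimensions and an anisotropic coefficient. Finally, all rows of the data matrix are assumed to solve the same linear equation. Ensembles in which the coefficients vary from row to row, and nonlinear equations, require a different argument.

\end{document}
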